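# Length of the Lasso Path for Well-Conditioned Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso solution is a piecewise linear function of the regularization parameter, and exact solvers such as LARS pay for every kink of this path. Exponentially long paths are known, but they come from very ill-conditioned designs, which the statistical theory of the Lasso rules out. We determine the worst case under the assumptions of that theory. When the restricted isometry constant of order $2s$ is at most $\delta\le 1/3$, the largest possible number of kinks before an $s$-sparse solution is reached is $\Theta(s)\,2^{\Theta(\delta^2s)}$. The upper bound depends on neither the number of features nor the number of samples. The lower bound shows that exact path following is exponential for every fixed condition number larger than one. It also shows that the incoherence threshold of Donoho and Tsaig separates linear from exponential complexity.

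## 1 Introduction

Sparse regression is rarely run with a single regularization parameter. For the Lasso (Tibshirani, 1996), the solutions form a piecewise linear path, which the homotopy or LARS-Lasso algorithm follows from one kink to the next (Osborne et al., 2000; Efron et al., 2004). In practice, the number of kinks is comparable to the number of selected features.

The worst case is very different. Following a construction of Gärtner et al. (2012) for support vector machines, Mairal and Yu (2012) built Lasso paths with $(3^p+1)/2$ segments for $p$ features. The condition numbers of their designs grow rapidly with $p$. On the positive side, Donoho and Tsaig (2008) proved that a noiseless $s$-sparse signal is reached in at most $s$ steps when the mutual coherence is below $1/(2s-1)$. This requires on the order of $s^2$ samples when $p$ is large.

Guarantees for estimation need much less, namely restricted isometry (Candès and Tao, 2005) or bounded sparse eigenvalues (Zhang and Huang, 2008). Under such assumptions the solutions stay sparse, and counting sign vectors bounds the number of kinks by $(ep/s)^{O(s)}$. To our knowledge, no better bound was available, and no example excluded a bound linear in $s$. Whether good conditioning makes the exact path short was thus open.

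Here, we show that it does not, and we find the order of the worst case. For a restricted isometry constant $\delta\le1/3$ of order $2s$, the maximal number of kinks before an $s$-sparse solution lies between
$$
\frac{s}{16}\,2^{\delta^2s/32}\qquad\text{and}\qquad C\,s\,2^{C\delta^2s},
$$
where $C$ is an absolute constant (Theorems 1 and 2). The upper bound extends to any bounded sparse condition number. Its proof turns safe screening (El Ghaoui et al., 2012) into a counting argument, by certifying on suitable intervals that all but $O(1+\delta^2s)$ features keep their status. The lower bound embeds a deep ReLU network in a nearly orthonormal design. A variant gives exponentially many kinks at coherence $(1+\eta)/(2s)$, for every fixed $\eta>0$ (Theorem 3).

Short paths can also be obtained by changing the question. Approximate paths have few segments (Mairal and Yu, 2012), approximate homotopy is fast under restricted eigenvalue conditions (Xiao and Zhang, 2013), and randomly perturbed designs have paths of polynomial length (Li and Singer, 2018). Our results concern the exact path, for a fixed design and an arbitrary response.

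### Notation

We write $[p]=\{1,\dots,p\}$ and $x_+=\max(x,0)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. The vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere. Soft-thresholding, $\mathcal S_\lambda(x)=(x-\lambda)_+-(-x-\lambda)_+$, acts coordinatewise and is 1-Lipschitz in both $x$ and $\lambda$. The length of an interval $I$ is $|I|$. The letter $C$ denotes absolute constants that may change from line to line.

For a design $X\in\mathbb R^{n\times p}$ and a response $y\in\mathbb R^n$, we set
$$Q=X^\top X,\qquad E=Q-\mathrm{Id},\qquad c=X^\top y.$$
When the columns have unit norm, the mutual coherence is $\max_{j\ne l}|Q_{jl}|$. A *kink* of a path is a parameter value with no neighborhood on which the path is affine.

## 2 Optimality and restricted isometry reminder

For $\lambda\ge0$, the Lasso objective is
$$P_\lambda(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .$$
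We use two standard forms of its optimality conditions.

**Proposition 1** (Optimality conditions). *Let $\beta$ be supported in $W\subset[p]$, and let $z=c-E\beta$. The following are equivalent:*

1. *$\beta$ minimizes $P_\lambda$ among vectors supported in $W$.*
2. *For all $j\in W$, $|(c-Q\beta)_j|\le\lambda$, and $(c-Q\beta)_j=\lambda\operatorname{sign}(\beta_j)$ if $\beta_j\neq0$.*
3. *$\beta=\mathcal S_\lambda(z)_W$.*

The restricted isometry constant $\delta_r$ is the largest spectral norm of a principal submatrix of $E$ with at most $r$ rows. In particular,
$$
\|(Ev)_T\|\le\delta_r\|v\|\qquad\text{whenever }|T\cup\operatorname{supp}v|\le r. \tag{1}
$$

## 3 The Lasso path of a well-conditioned design

Fix $1\le s\le p$ and $\delta\in[0,1)$. Let $\omega=2$ if $\delta\le1/3$, and $\omega=2(1-\delta)^{-4}$ otherwise. The following assumption is in force in Sections 3 and 4.

**Assumption A.** We have $\delta_{\omega s}\le\delta$. For some $a\ge0$, the objective $P_a$ has a minimizer $\beta^a$ supported in a set $A$ of cardinality $s$.

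**Remark 1** (Scope). No model is assumed for $y$. Noiseless recovery of an $s$-sparse vector corresponds to $a=0$. Multiplying $X$ by a positive scalar does not change the number of kinks. Hence sparse eigenvalues with ratio at most $\kappa$ correspond to $\delta=(\kappa-1)/(\kappa+1)$.

We introduce
$$
\gamma=\frac{\delta^2}{(1-\delta)^2},\qquad k=\lfloor\gamma s\rfloor,\qquad m=1+\frac{3\delta^2s}{(1-\delta)^4}.
$$
A vector is called *admissible* if it has at most $k$ nonzero coordinates outside $A$. The next proposition is a deterministic version of familiar sparsity bounds (Zhang and Huang, 2008; Xiao and Zhang, 2013). All proofs not given in the text are in the Appendix.

**Proposition 2** (Restricted paths). *Let $A\subset W\subset[p]$. For $\lambda>a$, the objective $P_\lambda$ has a unique minimizer $\beta^W(\lambda)$ among vectors supported in $W$, and this minimizer is admissible. With $\beta^W(a)=\beta^a$,*
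$$
\|\beta^W(\lambda')-\beta^W(\lambda)\|\le\frac{\sqrt{s+k}}{1-\delta}\,|\lambda'-\lambda|\qquad\text{for }\lambda,\lambda'\ge a. \tag{2}
$$
*The values $\lambda>a$ that share a given sign vector form an interval, on which $\beta^W$ is affine.*

In particular, each of these paths has finitely many kinks. We define the scores $z^W(\lambda)=c-E\beta^W(\lambda)\in\mathbb R^p$ and their slopes
$$
u^W(\lambda,\lambda')=\frac{z^W(\lambda')-z^W(\lambda)}{\lambda'-\lambda}.
$$
A *signed feature* is a pair $i=(j,\sigma)\in[p]\times\{\pm1\}$. Its *margin* is
$$h_i^W(\lambda)=\sigma z_j^W(\lambda)-\lambda .$$
For $j\in W$, the coefficient $\beta_j^W$ has sign $\sigma$ exactly when this margin is positive. We omit the superscript when $W=[p]$.

## 4 Safe screening along the path

### 4.1 Description of the tests

A margin can return to zero only if the score keeps pace with $\lambda$, which takes an average slope of magnitude one. Few scores can be that steep at once.

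**Proposition 3** (Steep features). *Every slope $u=u^W(\lambda,\lambda')$ satisfies*
$$
\|u\|_\infty\le\sqrt m,\qquad \#\{j:|u_j|\ge4/5\}\le m,\qquad \|\mathcal S_{4/5}(u)\|_1\le m/5 .
$$
*In particular, all margins are $2\sqrt m$-Lipschitz.*

**Remark 2.** The strong rules of Tibshirani et al. (2012) postulate a unit bound on the slopes of the correlations. Proposition 3 limits the number of simultaneous exceptions to a bound of this type. The difficulty is that the exceptions vary with $\lambda$, at arbitrarily fine scales.

To compare different scales, we use a chord of the path as the center of a safe region.

**Proposition 4** (Safe region around a chord). *Let $\lambda_0\ne\lambda_1$ belong to $[a,\infty)$, in either order. Let*
$$
g=\max\big\{|h_i^W(\lambda_0)|:\ i\in W\times\{\pm1\},\ h_i^W(\lambda_0)\,h_i^W(\lambda_1)<0\big\},
$$
*with $g=0$ if the set is empty. For every $\lambda\ne\lambda_0$ in the closed interval between $\lambda_0$ and $\lambda_1$,*
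$$
\|u^W(\lambda_0,\lambda)-u^W(\lambda_0,\lambda_1)\|_\infty\le\frac{\sqrt m\,g}{|\lambda-\lambda_0|}.
$$

### 4.2 Number of selected features

We first remove the dependence on $p$.

**Proposition 5** (Selected features). *The number of features $j$ such that $|z_j(\lambda)|\ge\lambda$ for some $\lambda>a$ is at most*
$$s\exp\Big(\frac{C\log^2(2m)}{1-\delta}\Big).$$

The proof grows one working set for all values of $\lambda$ simultaneously. It ends as GAP safe rules do (Fercoq et al., 2015; Ndiaye et al., 2016): a small optimality gap gives a small safe radius, which excludes the remaining features.

### 4.3 Number of kinks

For an interval $I\subset(a,\infty)$, let $N(I)$ be the number of kinks in $I$. Let $F(I)$ be the set of signed features whose margin vanishes somewhere in $I$. The other margins have constant sign on $I$, so at most $2^{|F(I)|}$ sign vectors occur there. By Proposition 2,
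$$
N(I)\le2^{|F(I)|}+1. \tag{3}
$$
For compact $I$ and $i\in F(I)$, the *span* $Z_i(I)$ is the smallest interval containing the zeros of $h_i$ in $I$.

**Proposition 6** (Total span). *For every compact interval $I\subset(a,\infty)$,*
$$\sum_{i\in F(I)}|Z_i(I)|\le m|I|.$$

An interval can therefore be cut into two parts that share few features. One part might still retain all of them, through arbitrarily many cuts. The next result lets us skip those cuts.

**Proposition 7** (Screening outside a window). *Let $I\subset(a,\infty)$ be a compact interval. Let $J=[\alpha,\alpha']\subset I$ satisfy $F(J)=F(I)$, and put*
$$J^+=\big[\alpha-|J|/4,\ \alpha'+|J|/4\big]\cap I .$$
*Then $I\setminus J^+$ contains at most $2^{Cm}$ kinks.*

**Theorem 1** (Upper bound). *Under Assumption A, the number of kinks of the Lasso path in $(a,\infty)$ is at most*
$$
C\,s\,2^{C\delta^2s/(1-\delta)^4}.
$$
*In particular, it is at most $Cs\,2^{C\delta^2s}$ when $\delta_{2s}\le\delta\le1/3$.*

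*Proof.* Let $\bar m=\lfloor3m\rfloor$. Choose $B=2^{Cm}$ to be at least $2^{\bar m+1}+1$, and to exceed the bound of Proposition 7 by at least one. We prove by induction on $f=|F(I)|$ that every compact interval $I\subset(a,\infty)$ satisfies
$$
N(I)\le B\big(1+2(f-\bar m-1)_+\big). \tag{4}
$$
For $f\le\bar m+1$, this follows from (3).

Let $f\ge\bar m+2$, and let $J=[\alpha,\alpha']$ be a shortest subinterval with $F(J)=F(I)$. It exists because the zero sets of the margins are closed. Put $\ell=|J|$. If $\ell=0$, Proposition 7 gives $N(I)\le B$.

If $\ell>0$, the spans $Z_i(J^+)$ have total length at most $3m\ell/2$ by Proposition 6. Hence some point $\xi\in(\alpha+\ell/4,\alpha'-\ell/4)$ belongs to at most $\bar m$ of them. Cut $J^+$ at $\xi$ into compact intervals $I_1$ and $I_2$, and let $f_r=|F(I_r)|$.

Both intervals are shorter than $\ell$, so $f_1,f_2\le f-1$. A signed feature common to both has a span containing $\xi$, so $f_1+f_2\le f+\bar m$. It follows that
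$$
(f_1-\bar m-1)_++(f_2-\bar m-1)_+\le f-\bar m-2 .
$$
Indeed, use the bound on $f_1+f_2$ if both terms are positive, and the individual bounds otherwise. Proposition 7 and the induction hypothesis give
$$N(I)\le B+N(I_1)+N(I_2)\le3B+2B(f-\bar m-2),$$
which is (4).

Now take $I$ containing all the kinks. Since $1/(1-\delta)\le2m^{1/4}$, Proposition 5 gives $f\le s\,2^{Cm}$. By (4), $N(I)\le s\,2^{Cm}$. ∎

## 5 Well-conditioned designs with long paths

### 5.1 Connection with ReLU networks

We start from the iterated tent map, as in Telgarsky (2016). Fix integers $R,L\ge1$. For $t\in[0,R]$, define
$$
\varphi_0(t)=t_++2\sum_{i=1}^{R-1}(-1)^i(t-i)_+,\qquad
\varphi_l=2(\varphi_{l-1})_+-4\big(\varphi_{l-1}-\tfrac12\big)_+ .
$$
By induction, $\varphi_l$ alternates between $0$ and $1$ at consecutive multiples of $2^{-l}$, and is affine in between.

Consider the network whose layer $0$ consists of the $R$ units $(t-i)_+$, $0\le i<R$. For $1\le l\le L$, layer $l$ consists of the two units $(\varphi_{l-1})_+$ and $(\varphi_{l-1}-\frac12)_+$. Let $l(i)$ be the layer of unit $i$, and let $\chi\in\{0,1\}^{R+2L}$ indicate the units with $l(i)\ge1$. The vector of activations satisfies
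$$
x(t)=\big(b+t(\mathbf 1-\chi)+Mx(t)\big)_+, \tag{5}
$$
for a fixed vector $b$ and a fixed matrix $M$, with $M_{ij}=0$ unless $l(i)=l(j)+1$.

A Gram matrix is symmetric, so every forward connection comes with a backward one. Scaling the layers geometrically makes this feedback negligible, a device used for layered networks by Xie and Seung (2003). For $\mu\in(0,1)$ and $\varepsilon>0$, put
$$
\Gamma=\mathrm{Id}-\mu\operatorname{diag}(\chi),\qquad D=\operatorname{diag}\big(\varepsilon^{l(i)}\big),
$$
$$
G=\Gamma-\varepsilon(\Gamma M+M^\top\Gamma),\qquad q(t)=\Gamma Db+t(\mathbf 1-\chi).
$$

**Proposition 8** (A nearly diagonal quadratic program). *For all sufficiently small $\varepsilon$, the matrix $G$ is positive definite, and*
$$
w(t)=\operatorname*{arg\,min}_{w\ge0}\ \tfrac12w^\top Gw-q(t)^\top w
$$
*has at least $R\,2^{L-1}$ kinks in $(0,R)$.*

### 5.2 Construction of the design

In the Lasso, all thresholds move with $\lambda$. This motion supplies the input of layer $0$, but it must be cancelled in the other layers. We cancel it with $H\ge2$ auxiliary features that stay active. Choose $\nu\ge0$ and $\mu\in(0,1)$ such that
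$$\mu H=1-\nu(H-1). \tag{6}$$
Listing the auxiliary features first, define
$$
Q=\begin{pmatrix}(1+\nu)\mathrm{Id}_H-\nu\mathbf 1\mathbf 1^\top&\mu\mathbf 1\chi^\top\\ \mu\chi\mathbf 1^\top&G+\mu\chi\chi^\top\end{pmatrix}. \tag{7}
$$

**Proposition 9** (Embedding). *For all sufficiently small $\varepsilon$, the matrix $Q$ is positive definite with unit diagonal. For $X=Q^{1/2}$, there is a response $y$ whose Lasso path has at least $R\,2^{L-1}$ kinks.*

**Theorem 2** (Lower bound). *For every $s\ge1$ and $\delta\in(0,1)$, there are a design $X\in\mathbb R^{s\times s}$ with unit-norm columns and $\|X^\top X-\mathrm{Id}\|<\delta$, and a response $y=X\beta^\star$, whose Lasso path has at least*
$$\frac{s}{16}\,2^{\delta^2s/32}$$
*kinks.*

*Proof.* Let $L=\lfloor\delta^2s/32\rfloor$. If $L=0$, take $X=\mathrm{Id}$ and $y=(1,\dots,s)$, which gives $s$ kinks.

Otherwise $s\ge32$. Take $H=\lceil s/2\rceil$, $R=s-H-2L\ge s/4$, $\nu=0$ and $\mu=1/H$. The off-diagonal block of $Q-\mathrm{Id}$ has norm $\sqrt{2L/H}\le\delta/\sqrt8$. Its diagonal blocks have norm at most $2L/H+O(\varepsilon)\le\delta^2/8+O(\varepsilon)$. Hence $\|Q-\mathrm{Id}\|<\delta$ for small $\varepsilon$.

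Proposition 9 gives at least $(s/4)2^{L-1}\ge(s/16)2^{\delta^2s/32}$ kinks. Since $X$ is invertible, $y=X\beta^\star$ for some $\beta^\star\in\mathbb R^s$. ∎

**Remark 3** (High dimension). Appending columns orthogonal to $y$ and to the first $s$ columns leaves the path unchanged. These columns can form any restricted isometry in a separate block of rows. So the lower bound also holds with $p\gg n$, for $\delta_{2s}\le\delta$ and $n=O(\delta^{-2}s\log(ep/s))$; see Foucart and Rauhut (2013, Chapter 9) for the existence of such blocks.

**Theorem 3** (Coherence threshold). *Let $\eta\in(0,1]$ and $s\ge8/\eta$. There are an invertible design $X\in\mathbb R^{s\times s}$, with unit-norm columns and mutual coherence at most $(1+\eta)/(2s)$, and a response $y=X\beta^\star$, whose Lasso path has at least $2^{\eta s/8-2}$ kinks.*

*Proof.* Take $L=\lfloor\eta s/8\rfloor$, $R=1$, $H=s-2L-1$ and $\nu=\mu=1/(2H-1)$. These values satisfy (6), and the coherence is at most $\mu+O(\varepsilon)$. Moreover,
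$$2H-1\ge2s-7L\ge2s\Big(1-\frac{7\eta}{16}\Big)>\frac{2s}{1+\eta}.$$
Apply Proposition 9 with $\varepsilon$ small enough. ∎

Thus the coherence bound $1/(2s-1)$ of Donoho and Tsaig cannot be relaxed by any constant factor, even if polynomially many steps are allowed.

**Corollary 1** (Condition number). *Let $\kappa>1$ and $\delta=(\kappa-1)/(\kappa+1)$. Let $N^\star(p,\kappa)$ be the largest number of kinks of a Lasso path with $p$ features whose Gram matrix has condition number at most $\kappa$. Then*
$$
\frac p{16}\,2^{\delta^2p/32}\le N^\star(p,\kappa)\le C\,p\,2^{C\delta^2p}.
$$
*In particular, $N^\star(p,\kappa_p)$ is polynomially bounded if and only if $\kappa_p=1+O\big(\sqrt{(\log p)/p}\big)$.*

*Proof.* The lower bound is Theorem 2. For $\delta\le1/3$, rescale $X$ and apply Theorem 1 with $s=p$ and $a=0$. For $\delta>1/3$, the number of sign vectors is at most $3^p\le2^{15\delta^2p}$. ∎

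**Remark 4** (Elastic Net). Suppose that $\|X\|\le1$ and that a fixed ridge term $\frac\rho2\|\beta\|^2$ with $\rho>0$ is added. The Gram matrix becomes $X^\top X+\rho\,\mathrm{Id}$, and both bounds of Corollary 1 hold with $\delta=1/(1+2\rho)$. For the lower bound, take $X^\top X=(\rho+\frac12)Q-\rho\,\mathrm{Id}$, with $Q$ from Theorem 2.

## 6 Conclusion

Under restricted isometry, the worst-case length of the Lasso path is governed by $\delta^2s$, the order of the number of features whose scores can keep pace with the threshold. The path has linear length when this quantity is bounded, and can be exponential in it otherwise. We have not determined the constant in the exponent, nor its dependence on $1-\delta$ when $p\gg s$ and $\delta$ approaches one. Our long paths rely on very small couplings, in line with the known smoothed bounds. Penalties with curved paths, such as group norms, would need a substitute for (3).

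## A Additional facts on the constants

Let $k'=\lfloor\frac{25}{16}\gamma(s+k)\rfloor+1$. Then
$$
k<k',\qquad3\gamma(s+k)\le m,\qquad\max(s+4k,\ s+2k+k')\le\omega s. \tag{8}
$$
The first inequality is immediate. The second follows from $s+k\le(1+\gamma)s$ and $1+\gamma\le(1-\delta)^{-2}$. For the third, there are two cases.

- If $\delta\le1/3$, then $\gamma\le1/4$ and $k\le s/4$. Moreover, $\frac{25}{16}\gamma(s+k)\le\frac{125}{256}s<s-2k$, so $k'\le s-2k$.
- If $\delta>1/3$, then $\omega s\ge(2+4\gamma+2\gamma^2)s$, while $k\le\gamma s$ and $k'\le2\gamma(1+\gamma)s+s$.

Every use of (1) below involves at most $s+4k$ or $s+2k+k'$ coordinates, so it holds with constant $\delta$. This covers sets of size $s+3k+1$ as well.

We write $z^a=c-E\beta^a$. Proposition 1 gives $\beta^a=\mathcal S_a(z^a)$, and hence
$$|z^a_j|\le a\qquad\text{for }j\notin A. \tag{9}$$

## B Proofs

### Proposition 2 (Restricted paths)

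*Existence.* Let $t=\lambda-a>0$ and $\varrho=\sqrt s/(1-\delta)$. Let $\mathcal D$ be the set of admissible vectors supported in $W$ and within distance $\varrho t$ of $\beta^a$. It is closed and nonempty. We show that $\Phi(\beta)=\mathcal S_\lambda(c-E\beta)_W$ is a contraction of $\mathcal D$.

For $\beta\in\mathcal D$, write $c-E\beta=z^a+tu$, where $u=-E(\beta-\beta^a)/t$. At most $k$ coordinates satisfy $|u_j|\ge1$. Otherwise, (1) applied to $k+1$ of them would give $k+1\le\delta^2\varrho^2=\gamma s$. By (9),
$$
\#\{j\notin A:\ |z_j^a+tu_j|\ge\lambda\}\le k, \tag{10}
$$
so $\Phi(\beta)$ is admissible.

For $j\in W$, we have $|\Phi(\beta)_j-\beta^a_j|\le t|u_j|+t\,\mathbb 1_{j\in A}$. Taking norms over $A\cup\operatorname{supp}\Phi(\beta)$ gives
$$\|\Phi(\beta)-\beta^a\|\le t(\delta\varrho+\sqrt s)=\varrho t.$$
Thus $\Phi(\mathcal D)\subset\mathcal D$. Four admissible vectors involve at most $s+4k$ coordinates, so (1) gives $\|\Phi(\beta)-\Phi(\beta')\|\le\delta\|\beta-\beta'\|$ on $\mathcal D$. The fixed point $\beta$ is a minimizer by Proposition 1.

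*Uniqueness.* By strict convexity of the loss, all minimizers have the same fit $X\beta$. They are therefore supported in $\{j\in W:|(c-Q\beta)_j|=\lambda\}$. On this set $|(c-E\beta)_j|\ge\lambda$, so it has at most $s+k$ elements by (10). The corresponding columns are linearly independent, which proves uniqueness.

*Regularity.* Let $a\le\lambda<\lambda'$ and $v=\beta^W(\lambda')-\beta^W(\lambda)$. Proposition 1 gives, for $j\in W$,
$$|v_j|\le|(Ev)_j|+(\lambda'-\lambda)\,\mathbb 1_{\beta_j^W(\lambda)\ne0}.$$
Taking norms over $\operatorname{supp}v$ yields $\|v\|\le\delta\|v\|+(\lambda'-\lambda)\sqrt{s+k}$, which is (2).

Finally, if two solutions have the same sign vector, their convex combinations satisfy condition 2 of Proposition 1 at the intermediate parameters. By uniqueness, they coincide with the path. ∎

### Proposition 3 (Steep features)

The difference of two solutions has at most $s+2k$ nonzero coordinates. By (1) and (2), every $T$ with $|T|\le k'$ satisfies
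$$
\|u_T\|^2\le\gamma(s+k)<\tfrac{16}{25}k'.
$$
Singletons give $\|u\|_\infty\le\sqrt m$. The set $T_0=\{j:|u_j|\ge4/5\}$ cannot contain $k'$ elements, so the bound applies to $T_0$ itself. By (8), $\|u_{T_0}\|^2\le m/3$, and hence $|T_0|\le m$. The inequality $x-\frac45\le\frac5{16}x^2$ then gives
$$\|\mathcal S_{4/5}(u)\|_1\le\tfrac5{16}\|u_{T_0}\|^2\le m/5 .$$
The margins have Lipschitz constant at most $1+\sqrt m\le2\sqrt m$. ∎

### Proposition 4 (Safe region around a chord)

We omit the superscript $W$. Write $\lambda=(1-\theta)\lambda_0+\theta\lambda_1$, and set
$$\tilde\beta=(1-\theta)\beta(\lambda_0)+\theta\beta(\lambda_1),\qquad\tilde z=c-E\tilde\beta=z(\lambda_0)+(\lambda-\lambda_0)\,u(\lambda_0,\lambda_1).$$
For $j\in W$, we have $\beta_j=(h_{(j,+1)})_+-(h_{(j,-1)})_+$ along the path. Hence $\tilde\beta_j-\mathcal S_\lambda(\tilde z_j)=r_{(j,+1)}-r_{(j,-1)}$, where
$$
r_i=(1-\theta)h_i(\lambda_0)_++\theta h_i(\lambda_1)_+-\big((1-\theta)h_i(\lambda_0)+\theta h_i(\lambda_1)\big)_+ .
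$$
If $h_i(\lambda_0)h_i(\lambda_1)\ge0$, then $r_i=0$. Otherwise,
$$r_i=\min\big((1-\theta)|h_i(\lambda_0)|,\ \theta|h_i(\lambda_1)|\big)\in[0,g].$$
Thus $|\tilde\beta_j-\mathcal S_\lambda(\tilde z_j)|\le g$.

The vector $e=\beta(\lambda)-\tilde\beta$ is supported on at most $s+3k$ coordinates of $W$, where it satisfies $|e_j|\le|(Ee)_j|+g$. By (1), $\|e\|\le g\sqrt{s+3k}/(1-\delta)$. Applying (1) to each singleton of $[p]$, and then (8), gives
$$
\|z(\lambda)-\tilde z\|_\infty=\|Ee\|_\infty\le g\sqrt{\gamma(s+3k)}\le g\sqrt m .
$$
Divide by $|\lambda-\lambda_0|$. ∎

### Proposition 5 (Selected features)

For $t>0$, abbreviate $u^W(t)=u^W(a,a+t)$. Define $W_0=A$ and
$$
W_{r+1}=W_r\cup\big\{j:\ |u_j^{W_r}(t)|\ge9/10\text{ for some }t>0\big\}.
$$

*Step 1: $|W_{r+1}|\le Cm^2|W_r|$.* Let $W=W_r$. We build a $1/10$-net of the curve $u^W$ for the $\ell_\infty$ norm, made of points of the curve. To each $i\in W\times\{\pm1\}$ with $g_i=|h_i^W(a)|>0$, attach the interval
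$$K_i=\big[g_i/(2\sqrt m),\ 10\sqrt m\,g_i\big].$$

Away from the kinks, the derivative of $u^W(t)$ with respect to $\log t$ is $(z^W)'(a+t)-u^W(t)$. By Proposition 3, its $\ell_\infty$ norm is at most $2\sqrt m$. Each $K_i$ has logarithmic length $\log(20m)$, so it requires at most $1+20\sqrt m\log(20m)$ net points.

The complement of these intervals in $(0,\infty)$ has at most $2|W|+1$ components. Let $t<t'$ lie in one component, and suppose that $h_i^W(a)h_i^W(a+t')<0$ for some $i\in W\times\{\pm1\}$. The Lipschitz bound on margins gives $g_i\le2\sqrt m\,t'$. The component therefore lies to the right of $K_i$, so $t>10\sqrt m\,g_i$. Proposition 4 now gives $\|u^W(t)-u^W(t')\|_\infty\le1/10$, and one net point per component suffices.

The net has at most $Cm|W|$ points. Every feature of $W_{r+1}\setminus W_r$ has slope at least $4/5$ in absolute value at one of them. By Proposition 3, each net point accounts for at most $m$ features.

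*Step 2: the optimality gap decreases geometrically.* Fix $t>0$ and $\lambda=a+t$. Put
$$\hat\beta=\beta(\lambda),\qquad\beta^{(r)}=\beta^{W_r}(\lambda),\qquad\Delta_r=P_\lambda(\beta^{(r)})-P_\lambda(\hat\beta).$$
Since $\beta^a$ minimizes $P_a$ and is supported in $A$, inequality (2) gives
$$
\Delta_0\le P_\lambda(\beta^a)-P_\lambda(\hat\beta)\le t\big(\|\beta^a\|_1-\|\hat\beta\|_1\big)\le t\sqrt s\,\|\beta^a-\hat\beta\|\le\frac{(s+k)t^2}{1-\delta}.
$$

We compare $\beta^{(r+1)}$ with a proximal gradient step. Let $T=\operatorname{supp}\hat\beta\cup\operatorname{supp}\beta^{(r)}$. On vectors supported in $T$, the objective $P_\lambda$ is $(1-\delta)$-strongly convex, and the separable function
$$
U(\beta)=P_\lambda(\beta)+\tfrac12(\beta-\beta^{(r)})^\top\big((1+\delta)\mathrm{Id}-Q\big)(\beta-\beta^{(r)})
$$
satisfies $P_\lambda(\beta)\le U(\beta)\le P_\lambda(\beta)+\delta\|\beta-\beta^{(r)}\|^2$.

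For $j\notin W_{r+1}$ we have $\beta_j^{(r)}=0$, and (9) gives
$$|(c-Q\beta^{(r)})_j|=|z_j^{W_r}(\lambda)|\le a+\tfrac9{10}t<\lambda .$$
So the minimizer of $U$ among vectors supported in $T$ is also supported in $W_{r+1}$. With $\theta=(1-\delta)/(1+\delta)$ and $e=\hat\beta-\beta^{(r)}$, it follows that
$$
P_\lambda(\beta^{(r+1)})\le U(\beta^{(r)}+\theta e)\le P_\lambda(\beta^{(r)})-\theta\Delta_r+\Big(\delta\theta^2-\frac{1-\delta}2\,\theta(1-\theta)\Big)\|e\|^2 .
$$
The last term is zero. Hence $\Delta_{r+1}\le(1-\theta)\Delta_r$.

*Step 3: screening.* Strong convexity gives $\|\hat\beta-\beta^{(r)}\|^2\le2\Delta_r/(1-\delta)$. By (1), Step 2 and (8),
$$
\|u(t)-u^{W_r}(t)\|_\infty^2\le\frac{2\delta^2\Delta_r}{(1-\delta)t^2}\le2\gamma(s+k)\exp(-\theta r)\le m\exp(-\theta r).
$$
For $r=\lceil\log(100m)/\theta\rceil$, this is at most $1/100$, for every $t>0$.

If $j\notin A$ and $|z_j(a+t)|\ge a+t$, then $|u_j(t)|\ge1$ by (9). Therefore $|u_j^{W_r}(t)|\ge9/10$, and $j\in W_{r+1}$. Step 1 gives $|W_{r+1}|\le s(Cm^2)^{r+1}$, which is the stated bound. ∎

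### Proposition 6 (Total span)

Let $i=(j,\sigma)\in F(I)$. The margin $h_i$ vanishes at both ends of $Z_i(I)$, so $\int_{Z_i(I)}\sigma z_j'=|Z_i(I)|$. Hence
$$
\tfrac15|Z_i(I)|=\int_{Z_i(I)}\big(\sigma z_j'-\tfrac45\big)\le\int_I\big(\sigma z_j'-\tfrac45\big)_+ .
$$
The sum of the right-hand sides over all signed features is $\int_I\|\mathcal S_{4/5}(z')\|_1$. On each affine piece $z'$ is a slope, so Proposition 3 bounds this integral by $m|I|/5$. ∎

### Proposition 7 (Screening outside a window)

Let $\ell=|J|$. We treat the part of $I$ to the right of $J^+$. The left part is handled in the same way, since Proposition 4 allows either order. Every $i\in F(I)$ has a zero in $J$, so
$$|h_i(\alpha')|\le2\sqrt m\,\ell. \tag{11}$$

*Far from the window.* Let $\lambda_1=\max I$. Suppose that the margin of $i=(j,\sigma)$ vanishes at some $\lambda\in I$ with $\lambda-\alpha'>20m\ell$. By (11),
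$$
|\sigma u_j(\alpha',\lambda)-1|=\frac{|h_i(\alpha')|}{\lambda-\alpha'}\le\frac1{10}.
$$
Every signed feature whose margin changes sign between $\alpha'$ and $\lambda_1$ belongs to $F(I)$. Proposition 4 thus applies with $\lambda_0=\alpha'$ and $g\le2\sqrt m\,\ell$, and gives
$$|u_j(\alpha',\lambda)-u_j(\alpha',\lambda_1)|\le\frac1{10}.$$
Consequently $\sigma u_j(\alpha',\lambda_1)\ge4/5$. This condition does not depend on $\lambda$, and at most $m$ signed features satisfy it by Proposition 3. By (3), the far region contains at most $2^m+1$ kinks. This settles the case $\ell=0$.

*Near the window.* Let $\ell>0$. The remaining points satisfy $\ell/4<\lambda-\alpha'\le20m\ell$. Cover them by $\lceil\log_2(80m)\rceil$ intervals of the form $K=[\alpha'+d,\alpha'+2d]\cap I$, with $d\ge\ell/4$.

Each $i\in F(K)$ has one zero in $J$ and another in $K$. Its span in $[\alpha,\alpha'+2d]\cap I$ therefore has length at least $d$. That interval has length at most $6d$, so Proposition 6 gives $|F(K)|\le6m$. By (3), $N(K)\le2^{6m}+1$.

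Adding both sides, the number of kinks is at most
$$2\Big(2^m+1+\lceil\log_2(80m)\rceil\,(2^{6m}+1)\Big)\le2^{Cm},$$
because $m\ge1$. ∎

### Proposition 8 (A nearly diagonal quadratic program)

As $\varepsilon\to0$, the matrix $G$ tends to $\Gamma\succ0$. For small $\varepsilon$, the minimizer $w(t)$ is thus unique and continuous in $t$. It satisfies
$$w=\big(w+\Gamma^{-1}(q(t)-Gw)\big)_+ .$$
Both $\Gamma$ and $D$ act as the identity on layer $0$. The layered structure gives $\varepsilon D^{-1}MD=M$ and $D^{-1}M^\top D=\varepsilon M^\top$. With $M'=\Gamma^{-1}M^\top\Gamma$, the vector $\tilde x=D^{-1}w$ therefore satisfies
$$
\tilde x=\big(b+t(\mathbf 1-\chi)+M\tilde x+\varepsilon^2M'\tilde x\big)_+ . \tag{12}
$$

Take absolute values and inequalities entrywise, and let $e=|\tilde x-x|$. Comparing (5) with (12) gives $e\le|M|e+\varepsilon^2|M'|(x+e)$. Since $|M|^{L+1}=0$, iterating yields
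$$
e\le\varepsilon^2\sum_{r=0}^L|M|^r\,|M'|\,(x+e).
$$
The matrices here do not depend on $\varepsilon$, and $x$ is bounded on $[0,R]$. Hence $\|e\|_\infty=O(\varepsilon^2)$, uniformly in $t$.

For the second unit of layer $L$, the argument of the positive part in (12) thus converges uniformly to $\varphi_{L-1}-\frac12$. For small $\varepsilon$, it is alternately negative and positive at the points $r2^{1-L}$, $0\le r\le R\,2^{L-1}$. The corresponding coordinate of $w$ vanishes near the points with even $r$, and is positive at those with odd $r$. It cannot be affine between two consecutive points, so each of the $R\,2^{L-1}$ open intervals between them contains a kink. ∎

### Proposition 9 (Embedding)

The matrix $M$ has zero diagonal, so (7) has unit diagonal. By (6), the upper-left block has eigenvalue $\mu H$ on $\mathbf 1$, and $1+\nu$ on the orthogonal complement. Its Schur complement is
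$$G+\mu\chi\chi^\top-\mu^2\frac{H}{\mu H}\chi\chi^\top=G .$$
Hence $Q\succ0$ for small $\varepsilon$.

Fix such an $\varepsilon$, small enough for Proposition 8. For constants $\Lambda$ and $V$ to be chosen, define
$$
c=\begin{pmatrix}\mu HV\,\mathbf 1\\ \mu HV\chi+\Lambda(\mathbf 1-\chi)+\Gamma Db\end{pmatrix},\qquad y=Q^{-1/2}c,
$$
so that $X^\top y=c$. For $t\in[0,R]$ and $\lambda=\Lambda-t$, consider the candidate
$$
\beta=\begin{pmatrix}v(t)\mathbf 1\\ w(t)\end{pmatrix},\qquad v(t)=V-\frac{\lambda+\mu\chi^\top w(t)}{\mu H}.
$$
Substituting in (7) gives
$$
c-Q\beta=\begin{pmatrix}\lambda\mathbf 1\\ \lambda\mathbf 1+q(t)-Gw(t)\end{pmatrix}.
$$

By optimality of $w(t)$, the vector $q(t)-Gw(t)$ is nonpositive and vanishes on the support of $w(t)$. It is bounded on $[0,R]$ and does not depend on $\Lambda$ or $V$. Choose $\Lambda>R$ so large that all its entries are at least $-2(\Lambda-R)$. Then choose $V$ so large that $v(t)>0$ on $[0,R]$.

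The candidate now satisfies condition 2 of Proposition 1. Since $Q\succ0$, it is the unique Lasso solution at $\lambda=\Lambda-t$. Every kink of $w$ in $(0,R)$ therefore gives a kink of the Lasso path, and Proposition 8 concludes the proof. ∎
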